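\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}

\title{On the number of pieces in piecewise-concave approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many concave functions are needed for their maximum to approximate a $\mathcal C^2$ function of $n$ variables within $\epsilon$. Let $k$ be the largest number of positive eigenvalues of the Hessian. We prove that (a) for an open and dense set of functions, the optimal number has exact order $\epsilon^{-k/2}$; (b) for $1\le k<n$ and an $\alpha$-H\"older Hessian, the worst case has exact order $\epsilon^{-(k-1)/2-(n-k+1)/(2+\alpha)}$, with an equally sharp result for every modulus of continuity; and (c) four derivatives restore the order $\epsilon^{-k/2}$ when $k=n-1$, whereas for general $k$ it can fail even for a polynomial.
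\end{abstract}

A function $p:\R^n\to\R$ is called piecewise-concave with $n_p$ pieces \cite{Zangwill} if
\begin{equation}
p(x)=\max_{i=1,\dots,n_p}p_i(x)
\end{equation}
for some concave $p_i:\R^n\to\R$. For a function $f$ on a compact convex set $Y$, we write $N(f,Y,\epsilon)$ for the least $n_p$ with which $\max_Y|f-p|\le\epsilon$ can be achieved. This number is the price of the approximation in global optimization: maximizing $p$ takes $n_p$ convex programs, and $p\le0$ amounts to $n_p$ reverse convex constraints \cite{BuninERCP}.

Bunin \cite{Bunin} proved that $N$ is finite for $\mathcal C^2$ functions, and for univariate or separable Lipschitz functions. His $\mathcal C^2$ proof uses paraboloids with a common Hessian. For such pieces, Gaubert, McEneaney and Qu \cite{GMQ}, building on Gruber \cite{Gruber}, had found sharp asymptotics of order $\epsilon^{-n/2}$; see \cite{ParkKim} for Sobolev norms. For a quadratic $f$, only the directions of positive curvature need to be discretized, an idea used by Vavasis \cite{Vavasis}. The closest result to ours is due to Pirani \cite{Pirani}, whose optimal D.C. (difference of convex) decomposition gives $O(\epsilon^{-d^\star/2})$ pieces. Here $d^\star$ is the least rank of one positive semidefinite matrix that dominates all the Hessians of $f$. It can equal $n$ even when no Hessian has two positive eigenvalues. The lower bounds in \cite{GMQ,Pirani} concern pieces that differ from one another by affine functions.

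Here the pieces are arbitrary. Let $\X\subset\R^n$ be compact and convex with nonempty interior, and let $\U\supset\X$ be open and convex. We denote the eigenvalues of $\nabla^2f(x)$ by $\lambda_1(x)\ge\dots\ge\lambda_n(x)$, put $\lambda_{n+1}=-\infty$, and call the number of positive eigenvalues the \emph{index} of $f$ at $x$. We find the exact order of $N(f,\X,\epsilon)$ for:
\begin{enumerate}
\item each $\mathcal C^2$ function that satisfies a generic nondegeneracy condition,
\item the worst $\mathcal C^2$ function with a given bound on its index and a given modulus of continuity of its Hessian,
\item each $\mathcal C^4$ function whose largest index, on $\X$ and on $\U$, is $n-1$.
\end{enumerate}

Throughout, $0<\epsilon\le1$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\epsilon$, and $A\asymp B$ means $cB\le A\le CB$. Vectors carry the Euclidean norm, matrices carry the operator norm, and $B(x,r)$ is a closed ball.

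Two lemmas are used repeatedly. The first turns approximation into covering. For a nonempty set $S$, define the Jensen gap
\begin{equation}
J(S)=\sup\Big\{\sum_l\pi_lf(x_l)-f\Big(\sum_l\pi_lx_l\Big)\Big\},
\end{equation}
where the supremum is over all finite convex combinations of points $x_l\in S$.

\begin{lemma}[Approximation as covering]\label{lem:cover}
Let $f$ be Lipschitz on a compact convex set $Y$. Then $N(f,Y,\epsilon)$ is the least number of sets $S\subset Y$ with $J(S)\le2\epsilon$ that cover $Y$. These sets may be taken closed.
\end{lemma}

\begin{proof}
Suppose that $|f-p|\le\epsilon$ on $Y$. The closed sets $S_i=\{x\in Y:p_i(x)=p(x)\}$ cover $Y$. For a convex combination $\bar x=\sum\pi_lx_l$ of points of $S_i$,
\[
\sum\pi_lf(x_l)\le\sum\pi_lp_i(x_l)+\epsilon\le p_i(\bar x)+\epsilon\le f(\bar x)+2\epsilon .
\]
Conversely, let $J(S)\le2\epsilon$, let $\kappa$ be a Lipschitz constant of $f$, and put
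\begin{equation}\label{eq:piece}
p_S(x)=\sup\Big\{\sum\pi_lf(x_l)-\kappa\Big|x-\sum\pi_lx_l\Big|\Big\}-\epsilon,
\end{equation}
again over convex combinations of points of $S$. This function is finite on $\R^n$. It is concave because the expression in braces is jointly concave in $x$ and the weights. We have $p_S\ge f-\epsilon$ on $S$, and $p_S\le f+J(S)-\epsilon\le f+\epsilon$ on $Y$. The maximum of the $p_S$ over a cover is therefore within $\epsilon$ of $f$.
\end{proof}

It follows that local approximations can be joined at no cost. If $f$ is $\mathcal C^2$ on $\U$ and the compact convex sets $Y_1,\dots,Y_m\subset\U$ cover $\X$, then
\begin{equation}\label{eq:glue}
N(f,\X,\epsilon)\le\sum_{l=1}^mN(f,Y_l,\epsilon).
\end{equation}
Call two points \emph{incompatible} if $J(\{x,x'\})>2\epsilon$. Pairwise incompatible points need one piece each. This is a quantitative form of a familiar obstruction to covering by convex sets, seen for example in the midpoint lemma of \cite{LVZ}.

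The second lemma supplies the local approximations. Part (a) is the usual quadratic shift \cite{Vavasis,Adjiman,Pirani}. Part (b) uses a partial Legendre transform, and needs no strictly negative curvature in the remaining variables.

\begin{lemma}[Local approximations]\label{lem:local}
Let $f$ be $\mathcal C^2$ near $B(x_0,6r)$, with $\|\nabla^2f-\nabla^2f(x_0)\|\le\eta$ on this ball for some $\eta>0$. Put $B=B(x_0,r)$ and $\lambda_i=\lambda_i(x_0)$. Use orthonormal coordinates centered at $x_0$ in which $\nabla^2f(x_0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. With $C$ depending only on $n$, the following hold.

\smallskip\noindent
{\rm(a)} If $\mu_i=\max(\lambda_i+\eta,0)$, then $N(f,B,\epsilon)\le C\prod_{i=1}^n(1+r\sqrt{\mu_i/\epsilon})$.

\smallskip\noindent
{\rm(b)} Suppose that $\lambda_j\ge2\eta$ for some $1\le j<n$, and write $x=(u,v)\in\R^j\times\R^{n-j}$. There are a set $\Xi\subset\R^j$ with $|\Xi|\le C\prod_{i=1}^j(1+r\sqrt{\lambda_i/\epsilon})$ and $\mathcal C^2$ functions $g_\xi$ on $\{|v|<2r\}$ such that
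\begin{equation}\label{eq:legendre}
0\le f(u,v)-\max_{\xi\in\Xi}\big(\xi^Tu+g_\xi(v)\big)\le\epsilon\qquad\text{on }B.
\end{equation}
For each $\xi$ there is a $\mathcal C^1$ map $\varphi$ with $(\varphi(v),v)\in B(x_0,6r)$ and
\begin{equation}\label{eq:schur}
D\varphi=-f_{uu}^{-1}f_{uv},\qquad\nabla^2g_\xi=f_{vv}-f_{vu}f_{uu}^{-1}f_{uv},
\end{equation}
the right-hand sides being evaluated at $(\varphi(v),v)$. The index of $g_\xi$ at $v$ is the index of $f$ at that point minus $j$. In particular, if $f$ has index at most $j$ on $B(x_0,6r)$, then $N(f,B,\epsilon)\le|\Xi|$.
\end{lemma}

\begin{proof}
(a) The function $f-\frac12\sum\mu_ix_i^2$ is concave on $B$. A set $S\subset B$ of width at most $\delta_i$ in each coordinate $i$ therefore has $J(S)\le\sum\mu_i\delta_i^2/8$. Cut the range $[-r,r]$ of coordinate $i$ into $1+\lfloor r\sqrt{n\mu_i/\epsilon}\rfloor$ equal parts and apply Lemma \ref{lem:cover}.

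(b) Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$. On $\{|u|\le5r,\ |v|\le2r\}\subset B(x_0,6r)$ we have
\[
f_{uu}\succeq\Lambda/2\succeq\eta I,\qquad\|f_{uv}\|\le\eta .
\]
Take $\xi=f_u(u_0,v_0)$ with $(u_0,v_0)\in B$. If $|v|<2r$ and $|u-u_0|=4r$, then
\[
(f_u(u,v)-\xi)^T(u-u_0)\ge\eta(4r)^2-3\eta r\cdot4r>0 .
\]
Hence the strictly convex function $u\mapsto f(u,v)-\xi^Tu$ has a critical point $\varphi(v)$ with $|\varphi(v)-u_0|<4r$, and this is its unique minimizer over $|u|\le5r$. Let $g_\xi(v)$ be the minimum value. The implicit function theorem and the identity $\nabla g_\xi(v)=f_v(\varphi(v),v)$ give \eqref{eq:schur}. The claim on the index holds because $\nabla^2f$ is congruent to the block-diagonal matrix with blocks $f_{uu}$ and $\nabla^2g_\xi$.

For $(u,v)\in B$, the bound $f_{uu}\succeq\Lambda/2$ gives
\[
0\le f(u,v)-\xi^Tu-g_\xi(v)\le\big|\Lambda^{-1/2}(f_u(u,v)-\xi)\big|^2 .
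\]
For $i\le j$ we have $|\partial_if-\partial_if(x_0)|\le2\lambda_ir$ on $B$, so the set $\Lambda^{-1/2}f_u(B)$ lies in a box with sides $4r\sqrt{\lambda_i}$. Cut the box into cells of diameter at most $\sqrt\epsilon$, and choose one point $\Lambda^{-1/2}\xi$ of the set in each cell that meets it. This defines $\Xi$ and proves \eqref{eq:legendre}. Finally, if $f$ has index at most $j$, each $g_\xi$ is concave. The infimum of its tangent planes at the points $|v|\le r$ extends it from that ball to a finite concave function on $\R^{n-j}$.
\end{proof}

\begin{theorem}[Exact order for nondegenerate $\mathcal C^2$ functions]\label{thm:generic}
Let $f$ be $\mathcal C^2$ on $\U$, and let $k\ge1$ be its largest index on $\X$. Then $N(f,\X,\epsilon)\ge c\,\epsilon^{-k/2}$. Suppose also that at each $x_0\in\X$ either
\[
{\rm(i)}\ \ \lambda_{k+1}(x_0)<0,\qquad\text{or}\qquad{\rm(ii)}\ \ \lambda_k(x_0)>0\text{ and }\lambda_{k+1}\le0\text{ near }x_0 .
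\]
Then, with constants depending on $f$ and $\X$,
\begin{equation}
N(f,\X,\epsilon)\asymp\epsilon^{-k/2}.
\end{equation}
\end{theorem}

\begin{proof}
By continuity, the index equals $k$ at some interior point of $\X$. Thus $f$ is $\mu$-strongly convex, for some $\mu>0$, on a small $k$-dimensional cube in $\X$. There the midpoint gives $J(\{x,x'\})\ge\mu|x-x'|^2/8$. A grid of spacing $5\sqrt{\epsilon/\mu}$ in the cube consists of at least $c\,\epsilon^{-k/2}$ pairwise incompatible points.

For the upper bound, fix $x_0\in\X$. If (i) holds, apply Lemma \ref{lem:local}(a) with $\eta<|\lambda_{k+1}(x_0)|$ and $r$ small, so that $\mu_i=0$ for $i>k$. Otherwise apply Lemma \ref{lem:local}(b) with $j=k$, $\eta=\lambda_k(x_0)/2$ and $r$ small. In both cases $r$ is independent of $\epsilon$ and $N(f,B(x_0,r),\epsilon)\le C\epsilon^{-k/2}$. Finitely many of these balls cover $\X$, and \eqref{eq:glue} completes the proof.
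\end{proof}

If $k=0$, then $f$ is concave on $\X$ and one piece suffices. At an interior point, the hypothesis of Theorem \ref{thm:generic} says only that $\lambda_k$ and $\lambda_{k+1}$ are not both zero. It holds throughout $\X$ whenever none of the $n$ numbers $\max_\X\lambda_i$ is zero. This last condition is open in the $\mathcal C^2$ norm. It is also dense, since for any $f$ it holds for $f+t|x|^2$ with at most $n$ exceptional values of $t$.

As an example, take $f(x)=e^{-|x|^2/2}$ on $B(0,2)$, with Hessian $f(x)(xx^T-I)$. Every direction has positive curvature somewhere, so $d^\star=n$ and the earlier bounds give $\epsilon^{-n/2}$. Theorem \ref{thm:generic} shows that the true order is $\epsilon^{-1/2}$ in every dimension. The saving comes from pieces that are built from $f$ itself, as in \eqref{eq:piece}; we count these pieces and do not estimate the cost of evaluating them.

We now drop nondegeneracy. A \emph{modulus} is a continuous concave function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It is nondecreasing, and $\omega(r)/r$ is nonincreasing. Let $\mathcal F_k(\omega)$ consist of the $\mathcal C^2$ functions on $\U$ that have index at most $k$ everywhere and satisfy
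\[
\|\nabla^2f(x)\|\le1,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(|x-x'|)\qquad(x,x'\in\U).
\]
After $\U$ is shrunk, every $\mathcal C^2$ function of index at most $k$ near $\X$ has a positive multiple in such a class. The case $k=n$ is settled by Theorem \ref{thm:generic}, because (i) is then automatic.

\begin{theorem}[Exact worst-case order for $\mathcal C^2$ functions]\label{thm:worst}
Let $1\le k<n$, let $\omega$ be a modulus, and define $h\in(0,1]$ by $h^2\omega(h)=\epsilon$. Then, with constants depending only on $\X$ and $\U$,
\begin{equation}\label{eq:worst}
\sup_{f\in\mathcal F_k(\omega)}N(f,\X,\epsilon)\asymp\epsilon^{-(k-1)/2}\,h^{-(n-k+1)} .
\end{equation}
For $\omega(r)=\min(r^\alpha,1)$ with $0<\alpha\le1$, this order is $\epsilon^{-\frac{k-1}2-\frac{n-k+1}{2+\alpha}}$. Moreover, one function in $\mathcal F_k(\omega)$ attains \eqref{eq:worst} for all $\epsilon$, up to the factor $\log^{2(n-k+1)}(2/\epsilon)$.
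\end{theorem}

\begin{proof}
We start with the upper bound. Fix $r_0\le1$ such that the closed $7r_0$-neighborhood of $\X$ lies in $\U$. The \emph{initial cubes} are the cubes of diameter $r_0$ in a fixed grid that meet $\X$. If $Q$ is a subcube of one of them, with center $x_Q$ and diameter $r=r_Q$, then $Q\subset B(x_Q,r)$ and $B(x_Q,6r)\subset\U$. Lemma \ref{lem:local} applies there with $\eta=6\omega(r)$.

Subdivide the initial cubes dyadically, stopping at $Q$ as soon as
\begin{equation}\label{eq:stop}
\lambda_k(x_Q)\ge12\,\omega(r)\qquad\text{or}\qquad r\le h .
\end{equation}
Every terminal cube satisfies
\begin{equation}\label{eq:terminal}
r\ge ch,\qquad\lambda_k(x_Q)\le C\omega(r).
\end{equation}
For an initial cube this follows from $\omega(r_0)\ge r_0$. For any other cube the parent failed \eqref{eq:stop}, so $r>h/2$ and $\lambda_k(x_Q)\le12\,\omega(2r)+\omega(r)\le25\,\omega(r)$.

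If the first alternative in \eqref{eq:stop} holds, use Lemma \ref{lem:local}(b) with $j=k$. Otherwise use Lemma \ref{lem:local}(a), where now $r^2\mu_i\le Ch^2\omega(h)=C\epsilon$ for $i\ge k$. In either case
\[
N(f,Q,\epsilon)\le C\big(1+r/\sqrt\epsilon\big)^{k-1}\big(1+r\sqrt{\omega(r)/\epsilon}\big)\le C\epsilon^{-k/2}r^k\sqrt{\omega(r)},
\]
because $r^2\ge r^2\omega(r)\ge c\epsilon$ by \eqref{eq:terminal}. Since $k<n$, the function $r^{k-n}\sqrt{\omega(r)}$ is nonincreasing. Also $\sum_Qr_Q^n\le C$ over the terminal cubes. By \eqref{eq:glue},
\[
N(f,\X,\epsilon)\le C\epsilon^{-k/2}h^{k-n}\sqrt{\omega(h)}=C\epsilon^{-(k-1)/2}h^{-(n-k+1)} .
\]

For the lower bound, put $d=n-k+1\ge2$. We construct a function $G\ge0$ on $\R^d$ that vanishes on a large Cantor set, has a wall between any two points of that set, and has at most one negative Hessian eigenvalue. The walls are raised one coordinate at a time. Each ends inside the convex flanks of earlier and much higher walls, which absorb the curvature created by cutting it off.

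Fix a smooth $\Psi\ge0$ supported in $[0,d+1]$, with $\Psi''\ge0$ on $[0,d]$, $\Psi''\ge1$ on $[1,d]$, and $\Psi(1)\ge1$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $b\ge4$ be an integer, chosen below in terms of $d,\Psi,\chi$. After a translation, $[0,\rho b^d]^n\subset\X$ for some $\rho\in(0,1]$. Let $\theta_1,\theta_2,\ldots>0$ satisfy
\begin{equation}\label{eq:theta}
\theta_{j+1}\le2\theta_j,\qquad\sum_j\theta_j<\frac{\rho}{2(d+1)} .
\end{equation}
Define widths $w_j=\theta_jb^{-j}$ and heights $A_j=w_j^2\omega(w_j)$. Then $w_{j+1}\le(2/b)w_j$ and $A_{j+1}\le(2/b)^2A_j$.

For $-d<j\le0$, let $K_j=[0,\rho b^{-j}]$. For $j\ge1$, obtain the compact set $K_j$ by cutting each component of $K_{j-d}$ into $b^d$ equal intervals and trimming a length $(d+1)w_j$ from both ends of each. The common length $\ell_j$ of the components satisfies $b^j\ell_j=b^{j-d}\ell_{j-d}-2(d+1)\theta_j$, so it stays positive by \eqref{eq:theta}.

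For $z\in\R^d$, read the subscript of the coordinate $z_j$ modulo $d$. Put $s_j=\operatorname{dist}(z_j,K_j)/w_j$ for $j\ge1$, and $s_j=0$ for $j\le0$. By construction,
\begin{equation}\label{eq:nest}
s_j\le d+1\quad\Longrightarrow\quad s_{j-d}=0 .
\end{equation}
Define
\begin{equation}
G_j(z)=A_j\Psi(s_j)\prod_{q=1}^{d-1}\chi(s_{j-q}-d+q),\qquad G=\sum_{j\ge1}G_j .
\end{equation}
The function $s_i$ has kinks only where $s_i=0$ or $s_i\ge d+1$, and every factor is flat at these values. Hence $G_j$ is smooth, and its derivatives of order $m$ are bounded by $C_mA_jw_j^{-m}$. The construction has four properties.

\begin{enumerate}
\item \emph{At any point, all but at most $d$ of the $G_j$ vanish with all their derivatives.}

The support of $G_j$ lies in the closed set
\[
D_j=\{z:s_{j-q}\le d+1-q\ \text{ for }q=0,\dots,d-1\}.
\]
Let $z\in D_j$. By \eqref{eq:nest}, $s_i=0$ for every $i\le j-d$, so the corresponding $G_i$ vanish at $z$ with all their derivatives. This proves the claim. We also see that $s_{i-q}\le d-q$ for all $i<j$ and $1\le q\le d-1$. Thus every cutoff in $G_i$ has a nonpositive argument, and
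\begin{equation}\label{eq:jets}
G_i\text{ and }A_i\Psi(s_i)\text{ have the same derivatives at }z\qquad(z\in D_j,\ 1\le i<j).
\end{equation}

\item \emph{$G$ is $\mathcal C^2$, $\|\nabla^2G\|\le C$, and $\|\nabla^2G(z)-\nabla^2G(z')\|\le C\omega(|z-z'|)$.}

The $\mathcal C^2$ norm of $G_j$ is at most $C\omega(w_j)$, which tends to zero. By Property 1, the series converges in $\mathcal C^2$ and its Hessian is bounded by $C$. Moreover,
\[
\|\nabla^2G_j(z)-\nabla^2G_j(z')\|\le C\omega(w_j)\min\big(1,|z-z'|/w_j\big)\le C\omega(|z-z'|),
\]
and at most $2d$ terms contribute for a given pair $z,z'$.

\item \emph{If $b$ is large enough, $\nabla^2G$ has at most one negative eigenvalue.}

This condition is closed, so it suffices to treat $G_1+\dots+G_L$. Given $z$, let $j\le L$ be the largest integer with $z\in D_j$. If there is none, the sum vanishes near $z$. Put $I=\{i\ge1:j-d<i<j\}$. By Property 1 and \eqref{eq:jets}, the Hessian of the sum at $z$ is that of
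\[
\sum_{i\in I}A_i\Psi(s_i)+G_j .
\]
With the coordinate $z_j$ held fixed, this function depends only on the variables $z_i/w_i$, $i\in I$. We compute its Hessian in these variables.

The first sum contributes a diagonal matrix with entries $A_i\Psi''(s_i)$. They are nonnegative because $s_i\le d$, and they are at least $A_{j-1}$ when $s_i\ge1$. The cutoff involving $s_i$ is constant for $s_i<1$, so the Hessian of $G_j$ is supported on the rows and columns with $s_i\ge1$. Its norm is at most $C'A_j\le C'(2/b)^2A_{j-1}$, where $C'$ depends only on $d,\Psi,\chi$. Choose $b$ with $b^2\ge4C'$. The full Hessian is then positive semidefinite on a hyperplane, as required.

\item \emph{For each $L\ge1$ there is a set $Z_L\subset[0,\rho b^d]^d$ of $b^{dL}$ zeros of $G$ such that $G\ge A_L$ somewhere on the segment between any two of them.}

The conditions $z_j\in K_j$, $L-d<j\le L$, define $b^{dL}$ disjoint boxes. By nested compactness, each contains a point at which all the $s_j$ vanish. Let $Z_L$ consist of one such point from each box. For two of these points, let $j\in\{1,\dots,L\}$ be the first integer for which their coordinates $z_j$ lie in different components of $K_j$. Along the segment between them, $s_i=0$ for all $i<j$, while $s_j$ passes through the value $1$. At that point $G\ge G_j\ge A_j\ge A_L$.
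\end{enumerate}

By Properties 2 and 3, there is a constant $\gamma\in(0,1]$ for which
\[
f(y,z)=\tfrac12|y|^2-\gamma G(z),\qquad(y,z)\in\R^{k-1}\times\R^d,
\]
belongs to $\mathcal F_k(\omega)$. Let $\Gamma$ be a grid of spacing $5\sqrt\epsilon$ in $[0,\rho]^{k-1}$, a single point if $k=1$. Put $h'=2h/\sqrt\gamma$. If $w_L\ge h'$, then $\gamma A_L\ge4\epsilon$, and the points of $\Gamma\times Z_L$ are pairwise incompatible. Indeed, when the $z$-components differ this follows from Property 4 and the convexity of $|y|^2$. When they agree, the midpoint has gap at least $25\epsilon/8$. Hence
\begin{equation}\label{eq:count}
N(f,\X,\epsilon)\ge c\,\epsilon^{-(k-1)/2}\,b^{dL}.
\end{equation}
The grid $\Gamma$ alone gives \eqref{eq:count} for $L=0$, with no condition.

It remains to choose the $\theta_j$. Let $\theta=\rho/(7(d+1))$. Given $\epsilon$, let $L$ be the largest positive integer with $\theta b^{-L}\ge h'$, or $L=0$ if there is none, and take $\theta_j=\theta\,2^{-|j-L|}$. Then \eqref{eq:theta} holds and $b^L\ge c/h$, so \eqref{eq:count} is the lower bound in \eqref{eq:worst}.

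For a function independent of $\epsilon$, take $\theta_j=\theta/j^2$. Let $L$ be the largest positive integer with $w_L\ge h'$, or $L=0$ if there is none. Then $b^L\ge c/((L+1)^2h)$, and $L+1\le C\log(2/\epsilon)$ because $h\ge\sqrt\epsilon$. The last assertion follows from \eqref{eq:count}.
\end{proof}

The right-hand side of \eqref{eq:worst} equals $\epsilon^{-n/2}\omega(h)^{(n-k+1)/2}$. Every $\mathcal C^2$ function whose Hessian is nowhere positive definite on $\U$ therefore needs only $o(\epsilon^{-n/2})$ pieces. The exponent cannot be lowered, even for $k=1$: the modulus $\omega(r)=2/(2-\log r)$, $0<r\le1$, yields a $\mathcal C^2$ function of index at most one that needs $\epsilon^{-n/2+o(1)}$ pieces. So the extra hypothesis of Theorem \ref{thm:generic} cannot simply be omitted.

When $k=n-1$, smoothness can replace that hypothesis. The proof alternates a stopping-time decomposition with the elimination of one variable, a scheme borrowed from Fefferman and Phong \cite{FP}.

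\begin{theorem}[$\mathcal C^4$ functions of index less than $n$]\label{thm:C4}
Let $f$ be $\mathcal C^4$ with index at most $n-1$ on $\U$, and let $M$ bound its partial derivatives of orders $2$, $3$ and $4$ there. Then
\begin{equation}
N(f,\X,\epsilon)\le C\epsilon^{-(n-1)/2},
\end{equation}
where $C$ depends only on $\X$, $\U$ and $M$. This order is exact if the index equals $n-1$ somewhere in $\X$.
\end{theorem}

\begin{proof}
Exactness follows from Theorem \ref{thm:generic}. We prove the bound by induction on $n$. For $n=1$ the function is concave, so let $n\ge2$ and take the same initial cubes as before. For a subcube $Q$ of diameter $r$, let $\sigma_Q=\|\nabla^2f(x_Q)\|$, let $\tau_Q$ be the largest absolute value of a third partial derivative at $x_Q$, and put
\[
e_Q=r\tau_Q+r^2 .
\]
On $B(x_Q,6r)$, the third and fourth derivatives are bounded by $Ce_Q/r$ and $Ce_Q/r^2$, and $\|\nabla^2f-\nabla^2f(x_Q)\|\le C_0e_Q$ for a constant $C_0$. We use Lemma \ref{lem:local} with $\eta=C_0e_Q$.

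Subdivide until $\sigma_Q\ge2C_0e_Q$ or $r^2e_Q\le\epsilon$. The process is finite, and each terminal cube satisfies
\begin{equation}\label{eq:terminal4}
\sigma_Q\le Ce_Q,\qquad\epsilon\le Cr^2e_Q .
\end{equation}
For an initial cube this holds because $e_Q\ge r_0^2$. For any other cube it holds because the parent $P$ failed both tests, $\sigma_Q\le\sigma_P+C_0e_P$, and $e_P\le Ce_Q$. We claim that
\begin{equation}\label{eq:cost4}
N(f,Q,\epsilon)\le C(r^2e_Q/\epsilon)^{(n-1)/2}.
\end{equation}
If $r^2e_Q\le\epsilon$, this follows from Lemma \ref{lem:local}(a) and \eqref{eq:terminal4}. Otherwise $\sigma_Q\ge2\eta$. If $\lambda_n(x_Q)=-\sigma_Q$, it follows in the same way, since $\mu_n=0$.

In the remaining case $\lambda_1(x_Q)=\sigma_Q$, and we apply Lemma \ref{lem:local}(b) with $j=1$ and tolerance $\epsilon/2$. In the coordinates of that lemma, $F(x)=f(rx)/(r^2\sigma_Q)$ has derivatives of orders $2$ to $4$ bounded by $C$ on $B(0,6)$, and $F_{uu}\ge1/2$ there. Differentiating \eqref{eq:schur} shows that each $g_\xi(rv)/(r^2\sigma_Q)$ is $\mathcal C^4$ on $\{|v|<2\}$, with derivatives of orders $2$ to $4$ bounded by $C$. Its index is at most $n-2$. By induction, $g_\xi$ can be approximated within $\epsilon/2$ on $\{|v|\le r\}$ with $C(1+r^2\sigma_Q/\epsilon)^{(n-2)/2}$ pieces. Inserting these approximations in \eqref{eq:legendre}, and using the bound on $|\Xi|$ and \eqref{eq:terminal4}, proves \eqref{eq:cost4}.

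Since $e_Q\le C$ and $n\ge2$, the theorem will follow from \eqref{eq:glue} and \eqref{eq:cost4} once we show that
\begin{equation}\label{eq:sum4}
\sum_Qr_Q^{n-1}\sqrt{e_Q}\le C .
\end{equation}
The terminal cubes with $\tau_Q\le(1+2nM)r$ contribute at most $C\sum r_Q^n\le C$. On any other terminal cube, some second partial derivative $\phi$ of $f$ and some $i$ satisfy $|\partial_i\phi|\ge\tau_Q/2\ge e_Q/(4r)$ throughout $Q$. Also $|\phi|\le Ce_Q$ there, by \eqref{eq:terminal4}. Hence
\[
r^{n-1}\sqrt{e_Q}\le C\int_Q|\partial_i\phi|\,|\phi|^{-1/2},
\]
where the integrand is taken to be zero when $\partial_i\phi=0$.

The terminal cubes have disjoint interiors, and there are finitely many pairs $(\phi,i)$. By Fubini's theorem, it now suffices to bound $\int|\phi'||\phi|^{-1/2}$ for a $\mathcal C^2$ function with $|\phi|,|\phi''|\le M$ on an interval of length at most one. Such estimates are known in much greater generality \cite{GG}, and this case is short. On a component $(a,a')$ of $\{\phi'\ne0\}$, a change of variable bounds the integral by $4|\phi(a')-\phi(a)|^{1/2}$. If the component is the whole interval, this is at most $4\sqrt{2M}$. Otherwise $\phi'$ vanishes at an endpoint, and it is at most $4\sqrt M(a'-a)$. Summing over the components proves \eqref{eq:sum4}.
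\end{proof}

In the plane, Theorems \ref{thm:generic} and \ref{thm:C4} give $N\asymp\epsilon^{-k/2}$ for every $\mathcal C^4$ function whose largest index $k$ on $\U$ is attained in $\X$. For instance, $x_1^3-3x_1x_2^2$ has $d^\star=2$ on the unit disc \cite[Example 5.4]{Pirani}, but its optimal order is $\epsilon^{-1/2}$.

Four derivatives is the sharp threshold for every $n\ge2$. For $3<s<4$, repeat the construction in Theorem \ref{thm:worst} with $d=2$, $\theta_j=\theta/j^2$ and $A_j=w_j^s$. Properties 1, 3 and 4 are unchanged, and the proof of Property 2 shows that the third derivatives of $G$ are $(s-3)$-H\"older. Now \eqref{eq:count} holds whenever $\gamma w_L^s\ge4\epsilon$. This gives $N\ge\epsilon^{-(n-2)/2-2/s+o(1)}$, which exceeds $\epsilon^{-(n-1)/2}$ by a power.

For general $k$, no amount of smoothness can replace nondegeneracy. Our example rests on the well-known fact that the $3\times3$ skew-symmetric matrices have rank at most two but noncommutative rank three \cite{FR}.

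\begin{proposition}[A polynomial exception]
The quartic $f(a,b,w)=-|w-a\times b|^2$, with $a,b,w\in\R^3$, has index at most $2$ on $\R^9$, but
\[
N(f,[-1,1]^9,\epsilon)\ge c\,\epsilon^{-3/2}.
\]
\end{proposition}

\begin{proof}
With $R=w-a\times b$, the second derivative of $f$ in the direction $(\dot a,\dot b,\dot w)$ is
\[
-2|\dot w-\dot a\times b-a\times\dot b|^2+4R^T(\dot a\times\dot b).
\]
After a rotation, the last term is $4|R|(\dot a_1\dot b_2-\dot a_2\dot b_1)$. The index is therefore at most $2$.

Write $z=(a,b)$ and $q(z)=a\times b$. The points $(z,q(z))$ with $z\in[0,1]^6$ are zeros of $f$ in $[-1,1]^9$. At the midpoint of two of them, $f=-|q(z-z')|^2/16$. By Lemma \ref{lem:cover}, the cube $[0,1]^6$ is covered by $N$ compact sets $T$ such that $|q(z-z')|\le\delta:=\sqrt{32\epsilon}$ for all $z,z'\in T$. It suffices to show that each has volume at most $C\delta^3$. We may translate $T$ so that it contains $0$.

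Define skew-symmetric matrices $E_l$ by $a^TE_lb=(a\times b)_l$, and put
\[
M_l=\begin{pmatrix}0&E_l\\-E_l&0\end{pmatrix},\qquad W=\sum_{l=1}^3M_l\otimes E_l .
\]
The matrix $\sum_lE_l\otimes E_l$ represents the invertible map $Y\mapsto(\operatorname{tr}Y)I-Y^T$ on $3\times3$ matrices. Hence the $18\times18$ matrix $W$ is invertible. For $z,z'\in T$,
\[
|z^TM_lz'|=|q_l(z)+q_l(z')-q_l(z-z')|\le3\delta .
\]
If the columns of a $6\times6$ matrix $Z$ lie in $T$, all entries of $(Z\otimes I_3)^TW(Z\otimes I_3)$ are therefore $O(\delta)$. Taking determinants gives $|\det Z|^6\le C\delta^{18}$. Choose $Z$ to maximize $|\det Z|$. If the maximum is zero, $T$ lies in a hyperplane. Otherwise Cramer's rule gives $T\subset Z[-1,1]^6$, which has volume at most $C\delta^3$.
\end{proof}

We have not determined the worst exponent among infinitely differentiable functions of index at most $k$ when $1\le k<n-1$.

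Finally, Lemma \ref{lem:cover} also sharpens the Lipschitz results of \cite{Bunin}. An upper bound of order $\epsilon^{-n}$, without separability, is already available from conical pieces \cite{AGL}. No other concave pieces improve this order, and in one variable the exact count can be found.

\begin{corollary}[Lipschitz functions]
The largest value of $N(f,\X,\epsilon)$ over all $\kappa$-Lipschitz $f$ is at most the number of balls of radius $2\epsilon/\kappa$ needed to cover $\X$. It is at least the size of any subset of $\X$ whose points are more than $4\epsilon/\kappa$ apart. On an interval of length $\ell$ it equals $\lceil\kappa\ell/(4\epsilon)\rceil$, against the $2.5\,\kappa\ell/\epsilon$ pieces used in {\rm\cite{Bunin}}.
\end{corollary}

\begin{proof}
If $\bar x=\sum\pi_lx_l$ with $x_l\in\X\cap B(x_0,2\epsilon/\kappa)$, then
\[
\sum\pi_lf(x_l)-f(\bar x)\le\kappa\Big(\sum\pi_l|x_l-\bar x|^2\Big)^{1/2}\le\kappa\Big(\sum\pi_l|x_l-x_0|^2\Big)^{1/2}\le2\epsilon .
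\]
Lemma \ref{lem:cover} gives the upper bound. Next, let $P\subset\X$ have minimal distance $\delta>4\epsilon/\kappa$, and take $f=-\kappa\operatorname{dist}(\cdot,P)$. On the segment between two points of $P$, at distance $\delta/2$ from an endpoint, $f=-\kappa\delta/2<-2\epsilon$. The points of $P$ are thus pairwise incompatible. On an interval, $m=\lceil\kappa\ell/(4\epsilon)\rceil$ balls suffice. If $m\ge2$, then $m$ equally spaced points including the endpoints have spacing $\ell/(m-1)>4\epsilon/\kappa$, so the two bounds agree.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adjiman} Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, $\alpha$BB, for general twice-differentiable constrained NLPs. I. Theoretical advances. Comput. Chem. Eng. \textbf{22}, 1137--1158 (1998)

\bibitem{AGL} Akian, M., Gaubert, S., Lakhoua, A.: The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. SIAM J. Control Optim. \textbf{47}, 817--848 (2008)

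\bibitem{BuninERCP} Bunin, G.A.: Extended reverse-convex programming: an approximate enumeration approach to global optimization. arXiv:1308.2828 (2013)

\bibitem{Bunin} Bunin, G.A.: On the piecewise-concave approximations of functions. arXiv:1403.3882 (2014)

\bibitem{FP} Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA \textbf{75}, 4673--4674 (1978)

\bibitem{FR} Fortin, M., Reutenauer, C.: Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. S\'em. Lothar. Combin. \textbf{52}, B52f (2004)

\bibitem{GMQ} Gaubert, S., McEneaney, W., Qu, Z.: Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. Proc. IEEE CDC-ECC, arXiv:1109.5241 (2011)

\bibitem{GG} Ghisi, M., Gobbino, M.: Higher order Glaeser inequalities and optimal regularity of roots of real functions. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{12}, 1001--1021 (2013)

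\bibitem{Gruber} Gruber, P.M.: Asymptotic estimates for best and stepwise approximation of convex bodies I. Forum Math. \textbf{5}, 281--297 (1993)

\bibitem{LVZ} Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. \textbf{47}, 720--749 (2022)

\bibitem{ParkKim} Park, Y., Kim, Y.: Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325 (2026)

\bibitem{Pirani} Pirani, F.M.: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319 (2026)

\bibitem{Vavasis} Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. \textbf{57}, 279--311 (1992)

\bibitem{Zangwill} Zangwill, W.I.: The piecewise concave function. Manag. Sci. \textbf{13}, 900--912 (1967)

\end{thebibliography}

\end{document}
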